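# The Minimax Regret of Adapting to Convex Restrictions on a Normal Mean

Claude

*Autonomous unpublished manuscript*

**Summary.** The mean of a normal vector with known variance lies in one of $M$ compact convex sets. Each set has minimax risk at most $r$, under squared error loss and in units of the variance. We ask by how much a single estimator must exceed the minimax risk of the correct set, in the worst case over the sets and the dimension.

A mixture of the $M$ minimax rules has regret at most $2\sqrt{r\log M}+2\log M$. Our main results are converses. The worst-case regret is $(2+o(1))\sqrt{r\log M}$ when $r^{1/3}\ll\log M\ll r$. For large $r$ it has order $\sqrt{r\log M}+\log M$ as soon as $\log M\ge\exp(C\sqrt{\log r})$. For smaller $M$ we determine it up to a factor $r^{o(1)}$. In particular, two nested convex polytopes in $\mathbb R^n$ can force a regret of $n^{1/2-o(1)}$. The logarithmic oracle remainders known for linear estimators therefore do not extend to minimax rules. For star-shaped sets we obtain the exact asymptotic regret whenever $M\to\infty$ and $r=o(\log^3M)$.

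*AMS subject classifications:* Primary 62C20; secondary 62G08, 94A15.

*Key words:* Restricted normal mean, minimax regret, adaptation, convex constraint, aggregation, wiretap code.

## 1 Introduction

Let the data be
$$y\sim N(\theta,\sigma^2I_n),\tag{1}$$
with $\sigma$ known, and let $R(\hat\theta,\theta)=\sigma^{-2}E|\hat\theta-\theta|^2$. By rescaling we take $\sigma=1$. A statistician who knows that $\theta$ belongs to a set $K$ can guarantee the minimax risk
$$\rho(K)=\inf_{\hat\theta}\sup_{\theta\in K}R(\hat\theta,\theta).$$
Usually several restrictions $K_1,\dots,K_M$ are plausible, and a rule tuned to the wrong one may be very poor.

Droge (2002) meets this difficulty after deriving minimax regret linear and soft threshold rules for the hyperrectangles $|\theta_i|\le ci^{-\alpha}$. In his examples a wrong choice of $(c,\alpha)$ multiplies the risk of the raw data by as much as 18 for the linear rule, and he leaves the choice of $\alpha$ unresolved. Here we apply the regret principle to the choice of the restriction itself. All estimators are allowed, and the benchmark is the exact minimax risk of the correct set.

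Much is known when the benchmark is linear. The best of $M$ projection estimators can be matched with regret $4\log M$ (Leung & Barron, 2006). Regret $O(\log M)$ is attainable for wide classes of affine estimators (Dalalyan & Salmon, 2012; Bellec, 2018; see also Peng, 2026). For the ordered smoothers of Kneip (1994) the regret is bounded by a constant (Bellec & Yang, 2019).

For minimax benchmarks, the known results mainly concern the ratio of risks. This ratio can be made to tend to one over ellipsoids (Efromovich & Pinsker, 1984) and Besov bodies (Zhang, 2005), and more generally by splitting the observation (Nemirovski, 2000, Ch. 6). Armstrong et al. (2024) optimize the ratio in a problem with a scalar estimand. For a general convex set, Neykov (2022) determines $\rho(K)$ up to constant factors.

If all $\rho(K_j)\le r$, splitting followed by the progressive mixture of Yang (2000) and Catoni (2004) gives regret $2\sqrt{2r\log M}+2\log M$. The square root arises because some data are withheld from the minimax rules. The results for linear estimators withhold nothing, and they suggest that a better method could remove this term.

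We prove that it cannot be removed, and we find its optimal constant when $r^{1/3}\ll\log M\ll r$. Section 2 states the results. Section 3 applies the upper bound to regression with unknown smoothness. The Appendix contains the proofs. The letter $C$ denotes absolute constants whose values may change.

## 2 Minimax regret adaptation

### 2.1 The regret of a family of restrictions

For nonempty compact sets $K_1,\dots,K_M\subset\mathbb R^n$ define
$$\operatorname{reg}(K_1,\dots,K_M)=\inf_{\hat\theta}\max_j\Big\{\sup_{\theta\in K_j}R(\hat\theta,\theta)-\rho(K_j)\Big\}.\tag{2}$$
Let $P_c(r,M)$ be the supremum of (2) over all $n$ and all compact convex sets with $\rho(K_j)\le r$. Define $P_s(r,M)$ in the same way for compact star-shaped sets, each with its own centre. Then $P_c\le P_s$. Both are nondecreasing in $M$, since sets may be repeated.

Throughout, $M\ge2$ and $L=\log M$. For $r>0$, let $\psi=\psi(r,L)$ be the positive root of
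$$\psi-r\log(1+\psi/r)=2L.\tag{3}$$
The inequalities $u-\log(1+u)\le\min(u^2/2,u)$ and $1+2v+2v^2\le e^{2v}$ give
$$\max\{2\sqrt{rL},\,2L\}\le\psi\le2\sqrt{rL}+2L.\tag{4}$$

We use the minimax theorem for compact $K$ (Wald, 1950). It provides a minimax rule with values in the convex hull of $K$, and it identifies $\rho(K)$ with the supremum of the Bayes risks of finitely supported priors on $K$. Our lower bounds rest on the following consequence of (2). If $(J,\theta)$ is random and $\theta\in K_J$, then
$$\operatorname{reg}(K_1,\dots,K_M)\ge E|\theta-E(\theta\mid y)|^2-E\rho(K_J).\tag{5}$$

### 2.2 A mixture of minimax rules

Let $K_j$ be star-shaped about $o_j$, and let $\delta_j$ be a bounded minimax rule for it. Generate an independent Brownian bridge $B$ in $\mathbb R^n$ and put $Y_t=ty+B_t$. Then $Y_t=t\theta+W_t$ for a standard Brownian motion $W$. Define
$$d_j(t)=o_j+t^{-1/2}\big\{\delta_j\big(o_j+t^{-1/2}(Y_t-to_j)\big)-o_j\big\}.$$
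Given $s\in(0,1)$ and numbers $L_j$ with $\sum_je^{-L_j}\le1$, take normalized weights
$$w_j(t)\propto\exp\Big\{-L_j+\int_s^t\langle d_j(u),dY_u\rangle-\frac12\int_s^t|d_j(u)|^2du\Big\}\tag{6}$$
and set
$$\hat\theta_s=E\Big[\frac1{1-s}\int_s^1\sum_jw_j(t)d_j(t)\,dt\;\Big|\;y\Big].$$
This is a progressive mixture in which the minimax rules continue to receive data while their weights are being learned.

**Theorem 1.** *Let $K_1,\dots,K_M$ be compact and star-shaped, let $\rho_j=\rho(K_j)$, and let $\sum_je^{-L_j}\le1$.*

*(i) For every $j$ and every $\theta\in K_j$,*
$$R(\hat\theta_s,\theta)\le\frac{\rho_j\log(1/s)+2L_j}{1-s}.$$
*Consequently $P_c(r,M)\le P_s(r,M)\le\psi(r,L)$.*

*(ii) Put $\Lambda_j=L_j+\log(e+\rho_j)$. There is one estimator whose risk on every $K_j$ is at most $\rho_j+C(\sqrt{\rho_j\Lambda_j}+\Lambda_j)$.*

### 2.3 Many restrictions

The function $\psi$ is asymptotically the best possible bound when $M$ is large.

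**Theorem 2.** *Let $M\to\infty$, and let $r=r(M)>0$ satisfy $r=o(L^3)$.*

*(i) $P_s(r,M)\sim\psi(r,L)$.*

*(ii) If also $L/r\to0$, then $P_c(r,M)\sim2\sqrt{rL}$. If $L/r\to\infty$, then $P_c(r,M)\sim2L$.*

The last assertion is the familiar cost of locating one spike among $M$ coordinates. For the other assertions, each $K_j$ is built from the paths of a tree. A statistician who knows the tree can follow the path level by level. One who must first find the tree among $M$ candidates recovers almost nothing.

The prior is a planted version of the generalized random energy model of Derrida (1985). Merhav et al. (2010) study the Bayes risks of related hierarchical codes. Our additional task is to control the minimax risk of the whole convex hull to second order.

### 2.4 Few restrictions

When $M=2$, knowing the correct set is worth only one bit. We therefore need a prior for which one bit changes the Bayes risk by almost $\sqrt n$. Convexity imposes a competing requirement: the Bayes risk must vary slowly with the noise level. We meet both requirements by a recursion.

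A *code* is a linear subspace $\mathcal C\subset\mathbb F_2^N$. For an amplitude $a>0$, let $x(c)=a((-1)^{c_1},\dots,(-1)^{c_N})$. Write $f_{\mathcal C}(s)$ for the Bayes risk of estimating $x(c)$ from $x(c)+s^{-1/2}z$, where $c$ is uniform on $\mathcal C$ and $z$ is standard normal. Every coset of $\mathcal C$ gives the same problem up to sign changes of the coordinates.

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. For every integer $d\ge1$ there are an amplitude $a$, codes $\mathcal C_0\subset\mathcal C_1\subset\mathbb F_2^N$ of index two, and a number $S\ge\max(1,a^2)N$ such that*
$$f_{\mathcal C_1}(1)-f_{\mathcal C_0}(1)\ge2^{d^2}/C_1,\qquad S\le4^{d^2}e^{C_1d},$$
*and $0\le-f'_{\mathcal C_i}(s)\le S/s^2$ for all $s>0$ and $i=0,1$.*

The proof concatenates wiretap codes (Forney, 1966; Wyner, 1975) obtained by random hashing (Bennett et al., 1995). The recursion was suggested by the iterated majority function of Ben-Or & Linial (1985). Lemma A3 in the Appendix converts such codes into convex sets whose minimax risks are known almost exactly. This leads to the following result.

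**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every $n\ge C$.*

*(i) There are convex polytopes $K_1\subset K_2\subset\mathbb R^n$ with*
$$\operatorname{reg}(K_1,K_2)\ge\sqrt n\,e^{-C\sqrt{\log n}}.$$

*(ii) If $e^{C\sqrt{\log n}}\le L\le n/C$, there are $M$ convex polytopes in $\mathbb R^n$ whose regret is at least $\sqrt{nL}/C$.*

Every subset of $\mathbb R^n$ has minimax risk at most $n$. Hence Theorem 1 shows that the exponent in (i) and the order in (ii) are optimal.

**Corollary 1.** *There is an absolute constant $C$ such that, for all $r\ge C$ and $M\ge2$,*
$$e^{-C\sqrt{\log r}}\,\psi(r,L)\le P_c(r,M)\le\psi(r,L).$$
*If moreover $L\ge e^{C\sqrt{\log r}}$, then $P_c(r,M)\ge\psi(r,L)/C$.*

### 2.5 Discussion

Theorem 3 separates minimax benchmarks from linear ones. An ordered family of linear smoothers can be tuned at bounded cost, whereas a nested pair of convex restrictions can cost almost $\sqrt n$. The lower bound applies to every estimator, whether or not it is formed from the individual minimax rules.

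These are worst-case statements, and particular families may be much cheaper. The sets in Theorem 2 have very large dimension, while Theorem 3 gives its lower bounds already in dimension $n\le r$. The estimator of Section 2.2 presupposes the rules $\delta_j$, so we make no computational claim.

Two questions remain open. We do not know whether the factor $e^{-C\sqrt{\log r}}$ can be replaced by a constant for fixed $M$. We also have not found the exact constant for convex sets when $L\asymp r$ or $L=O(r^{1/3})$.

## 3 Application to nonparametric regression

Consider $y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$, with fixed design points and independent $N(0,\sigma^2)$ errors of known variance. Identify $f$ with its vector of values, and use the normalized risk $(n\sigma^2)^{-1}E|\hat f-f|^2$.

Take finitely many vectors $g_l$ spanning $\mathbb R^n$ and numbers $t_l\in[1/n,1]$, and put
$$\mathcal F(c,\alpha)=\{f:\ |\langle g_l,f\rangle|\le c\,t_l^{\alpha}\ \text{ for all }l\}.$$
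An orthonormal basis with $t_l=1/l$ gives the hyperrectangles of Droge (2002). For the design $x_i=i/n$, the vectors $e_i$ with $t=1$ and $e_i-e_j$ with $t=|i-j|/n$ give Hölder balls, which have no coordinatewise structure. Let $\rho_n(c,\alpha)$ be the normalized minimax risk of $\mathcal F(c,\alpha)$.

**Corollary 2.** *Fix $\kappa\ge1$ and let $n\ge2$. There is an estimator, not depending on $(c,\alpha)$, whose normalized risk on $\mathcal F(c,\alpha)$ is at most*
$$\rho_n(c,\alpha)+C_\kappa\Big\{\sqrt{\rho_n(c,\alpha)\,\frac{\log n}{n}}+\frac{\log n}n\Big\}$$
*for all $n^{-\kappa}\le c/\sigma\le n^\kappa$ and $0\le\alpha\le\kappa$. The constant $C_\kappa$ depends only on $\kappa$.*

In this range neither $c$ nor $\alpha$ has to be specified. We do not claim that the remainder is optimal for these particular classes.

## Appendix

**Proof of Theorem 1.** *(i).* Let $\theta\in K_j$. The argument of $\delta_j$ in the definition of $d_j(t)$ is normal with covariance $I$ and mean $o_j+\sqrt t(\theta-o_j)\in K_j$. Hence
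$$E|d_j(t)-\theta|^2\le\rho_j/t.\tag{A1}$$

Put $u_i=d_i-\theta$ and $\bar u=\sum_iw_iu_i$, and define
$$Z_t=\sum_i\exp\Big\{-L_i+\int_s^t\langle u_i,dW\rangle-\frac12\int_s^t|u_i|^2\Big\}.$$
The summands are proportional to the weights (6), so $dZ_t=Z_t\langle\bar u,dW_t\rangle$. By Itô's formula,
$$\log Z_1-\log Z_s=\int_s^1\langle\bar u,dW\rangle-\frac12\int_s^1|\bar u|^2.$$
Now $Z_s\le1$, and $Z_1$ is at least its $j$th summand. The integrands are bounded, so taking expectations gives
$$E\int_s^1|\bar u|^2\le E\int_s^1|u_j|^2+2L_j.\tag{A2}$$
Jensen's inequality and (A1) prove the risk bound.

For the regret, take $L_j=L$ and $s=1/x$, where $x=1+\psi/r$. Since $\log(1/s)\ge1-s$, the bound on the regret is largest when $\rho_j=r$. By (3) it then equals $\psi/(1-1/x)-r=\psi$.

*(ii).* Inequality (A2) holds on any time interval and for any bounded progressively measurable candidates. Let $\tau_i=2^{-i}$ and $T_1=0$. For $i=2,\dots,I$, work on $[1-2\tau_i,1-\tau_i]$. Mix the constant candidate $T_{i-1}$, with initial weight $1-\tau_i^2$, and the candidates $d_j$, with initial weights $\tau_i^2e^{-L_j}$. Let $T_i$ be the time average of this mixture.

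For $\theta\in K_j$, the risk $R_i$ of $T_i$ satisfies both
$$R_i\le R_{i-1}+4\tau_i\qquad\text{and}\qquad R_i\le\rho_j+4\tau_i\rho_j+\frac{2L_j+4\log(1/\tau_i)}{\tau_i}.$$
The first inequality gives $R_I\le R_i+1$ for $2\le i\le I$. Apply the second with the largest $\tau_i\le\min(1/4,\sqrt{\Lambda_j/\rho_j})$, taking $I$ large enough for all $j$. Then $E(T_I\mid y)$ has the stated risk. □

**Lemma A1.** *Let $J$ be uniform on $\{1,\dots,M\}$. Given $J=j$, let the data have density $Z_j$ with respect to a probability $P_0$. The posterior probabilities $w_j$ satisfy, for every $T>0$,*
$$E\sum_jw_j^2=Ew_J\le T/M+P(Z_J>T).$$

*Proof.* We have $E[w_J1\{Z_J\le T\}]=M^{-1}\sum_jE_0[Z_jw_j1\{Z_j\le T\}]\le T/M$. □

**Proof of Theorem 2.** Only lower bounds are needed. By passing to subsequences, we may assume that $L/r$ either tends to infinity or is bounded.

*(a) Single points.* Fix $\gamma\in(0,1)$, and take $K_j=\{ae_j\}$ with $a^2=2(1-\gamma)L$. The uniform prior has Bayes risk $a^2(1-E\sum_jw_j^2)$, and $\log Z_J\sim N(a^2/2,a^2)$. Lemma A1 with $T=M^{1-\gamma/2}$ shows that $E\sum_jw_j^2\to0$. Thus, uniformly in $r$,
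$$P_c(r,M)\ge(2-o(1))L.\tag{A3}$$
This settles the case $L/r\to\infty$.

*(b) The trees.* Suppose now that $L/r$ is bounded. Fix an integer $k\ge3$ and put
$$x=1+\frac\psi r,\qquad\eta=\frac{x-1}{k+1},\qquad A^2=\frac r{1+2\eta},\qquad a^2=\eta A^2.$$
For $0\le i\le k+1$, let $x_i=1+(k+1-i)\eta$ and $t_i=a/\sqrt{x_i}$. By (4), $x$ is bounded, $\eta\asymp\sqrt{L/r}$ and $a^2\asymp\sqrt{rL}$. The assumption $r=o(L^3)$ therefore gives
$$t_i\to\infty,\qquad t_{i+1}-t_i\asymp a\eta\to\infty,\qquad a=o(L).\tag{A4}$$

Take a rooted tree of depth $k+1$ in which each node at depth $i-1$ has $b_i$ children. Let $b_i=\lceil e^{t_i^2/2}\rceil$ for $i\le k$. The last number $b_{k+1}\ge e^{A^2}$ will be chosen very large.

Give every node other than the root its own coordinate. To a path $v=(v_1,\dots,v_{k+1})$ assign the vector
$$\theta(v)=a\sum_{i=1}^ke_{v_i}+Ae_{v_{k+1}}.$$
For assertion (i), let $K=\{\alpha\theta(v):0\le\alpha\le1,\ v\text{ a path}\}$. For assertion (ii), where $\eta\to0$, let $K$ be the convex hull of the vectors $\theta(v)$. In both cases $K_1,\dots,K_M$ are copies of $K$ on disjoint sets of coordinates.

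*(c) The Bayes risk when the tree is unknown.* Choose the tree $J$ and the path uniformly. Let $Z_j$ be the likelihood ratio of tree $j$ against pure noise. Condition on the true path and on the noises $z_1,\dots,z_k$ at its first $k$ nodes.

For $i\le k$, the paths sharing exactly $i$ nodes with the true one form a fraction at most $\prod_{l\le i}b_l^{-1}$ of all paths. Each has conditional mean likelihood ratio $\exp\sum_{l\le i}(a^2/2+az_l)$. The true path contributes at most $e^{A^2}/b_{k+1}\le1$ times the bound for $i=k$. The conditional mean of $Z_J$ is therefore at most
$$(k+2)\exp\Big(D+a\sum_{l\le k}|z_l|\Big),\qquad D=\frac{a^2}2\sum_{l=1}^k\Big(1-\frac1{x_l}\Big).$$

The function $1-1/u$ is increasing and concave and vanishes at $1$. By (3), its integral over $[1,x]$ is $2L/r$. Hence
$$D\le\frac r2\int_{1+\eta}^x\Big(1-\frac1u\Big)du\le L\{1-(k+1)^{-2}\}.$$
Apply Lemma A1 with $\log T=L\{1-\frac12(k+1)^{-2}\}$. Markov's inequality and (A4) give $E\sum_jw_j^2\to0$.

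The trees occupy disjoint coordinates. Thus the coordinates at depths $1,\dots,k$ contribute at most $ka^2E\sum_jw_j^2=o(a^2)$ to $E|E(\theta\mid y)|^2$.

The contribution from depth $k+1$ can only increase if $J$ and $v_k$ are revealed. The remaining problem is to locate a spike of height $A$ among $b_{k+1}$ coordinates. Lemma A1 with $T=\sqrt{b_{k+1}}$ makes this contribution at most $1$ when $b_{k+1}$ is large enough. Therefore
$$E|\theta-E(\theta\mid y)|^2\ge A^2+(k-o(1))a^2.\tag{A5}$$

*(d) The minimax risk of one tree.* Start at the root. At step $i\le k$, check whether exactly one child $w$ of the current node has $y_w>t_i$. If so, move to $w$ and estimate $\theta_w$ by $\min(y_w,a)$. Otherwise stop. Estimate all other coordinates by zero.

Write $\theta\in K$ as $\alpha\theta(v)+\theta'$. In the star-shaped case take $\theta'=0$ and put $\epsilon=0$. In the convex case let $\alpha=1-\epsilon$ be the largest coefficient in a convex representation of $\theta$, so that $\theta'\in\epsilon K$.

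The loss at depth $k+1$ is at most $A^2\min(\alpha,\alpha^2+\epsilon^2)$. At every other depth it is at most $2a^2$. If $\epsilon>2k\eta$, the total loss is therefore at most $A^2$. So assume $\epsilon\le2k\eta$. In both cases we then have $\epsilon=o(1)$ and $A^2\epsilon^2=o(a^2)$. The estimates below are uniform in $\theta$.

The siblings of $v_i$ have nonnegative means with sum at most $\epsilon a\le t_i/2$. Let $\bar\Phi$ be the normal tail function. Since $\mu\mapsto\bar\Phi(t_i-\mu)$ is convex on $[0,t_i]$, the probability that some sibling exceeds $t_i$ is at most
$$b_i\bar\Phi(t_i)+\bar\Phi(t_i/2)=o(1).$$

Call a depth $i\le k$ *visible* if $\alpha a\ge t_{i+1}$. The visible depths form an initial segment. At each of them, $P(y_{v_i}\le t_i)\le\bar\Phi(t_{i+1}-t_i)=o(1)$. Thus, outside an event of probability $o(1)$, the walk stays on $v$ and reaches all visible depths. The exceptional event adds $o(a^2)$ to the risk.

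Off that event, the loss at a visited depth is at most $z_i^2+\epsilon^2a^2$. At an unvisited depth it is at most $\alpha^2a^2+o(a^2)$.

For $\alpha>0$, an invisible depth satisfies $1+(k-i)\eta<\alpha^{-2}$. There are at most $1+(\alpha^{-2}-1)/\eta$ such depths. Their terms $\alpha^2a^2$ therefore sum to at most $a^2+A^2(1-\alpha^2)$, and this bound is trivial for $\alpha=0$. Adding the loss at depth $k+1$ gives, eventually,
$$\rho(K)\le A^2+a^2+o(a^2)\le A^2+2a^2=r.$$

By (5) and (A5), the regret is at least
$$(k-2-o(1))a^2=\frac{k-2-o(1)}{(k+1)(1+2\eta)}\,\psi.$$
Since $(k+1)\eta=x-1$ is bounded, letting $k\to\infty$ completes the proof. □

**Entropy and Bayes risk.** Let $(U,\theta)$ take finitely many values, with $\theta\in\mathbb R^N$. Put $y_s=\theta+s^{-1/2}z$, with $z$ an independent standard normal vector. Let $\operatorname{mm}(s)$ be the Bayes risk of estimating $\theta$ from $y_s$, and let $\operatorname{mm}(s\mid U)$ be the Bayes risk when $U$ is also known. Both are nonincreasing in $s$. Entropies $H$ and informations $I$ are measured in nats.

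Guo et al. (2005) prove that $\operatorname{mm}(s)=2\frac d{ds}I(\theta;y_s)$. The chain rule then gives
$$\operatorname{mm}(s)-\operatorname{mm}(s\mid U)=-2\frac d{ds}H(U\mid y_s).\tag{A6}$$

**Lemma A2.** *Let $F(s)=H(U\mid y_s)$ and $\xi_s=-\log P(U\mid y_s)$. Then*
$$-2F'(s)\le\sqrt{2N}\,\|\xi_s\|_2/s,\qquad F''(s)\le2N\|\xi_s\|_2/s^2.$$
*If $U$ has at most $Q$ values, then $\|\xi_s\|_2\le\log Q+2$. If $U$ is binary, then $\|\xi_s\|_2^2\le2$.*

*Proof.* Freeze the posterior at the value $s$, and let $\tilde F(t)$ be its expected logarithmic loss when the data are $y_t$. Both $F$ and $\tilde F$ are smooth, and $F\le\tilde F$ with equality at $s$. Hence $F'(s)=\tilde F'(s)$ and $F''(s)\le\tilde F''(s)$.

Differentiating the normal density gives
$$\tilde F'(s)=\frac{E[\xi_s(N-|z|^2)]}{2s},\qquad\tilde F''(s)=\frac{E[\xi_s\{(N-|z|^2)^2-2N\}]}{4s^2}.$$
We have $\xi_s\ge0$, $E(N-|z|^2)^2=2N$ and $E(N-|z|^2)^4\le60N^2$. The Cauchy–Schwarz inequality proves both derivative bounds. The remaining claims follow from $P(\xi_s>t)\le Qe^{-t}$ and from $w\log^2w\le4e^{-2}$ on $[0,1]$. □

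**Proof of Lemma 1.** *(a) Concatenation.* Consider a code $\mathcal C$ with a nonzero linear form $\ell:\mathcal C\to\mathbb F_2$. For $c$ uniform on $\mathcal C$ and $\theta=x(c)$, put
$$h(s)=H(\ell(c)\mid y_s),\qquad G(s)=H(c\mid y_s,\ell(c)).$$
By (A6) and the symmetry between cosets,
$$f_{\ker\ell}=-2G',\qquad f_{\mathcal C}=-2(G+h)'.\tag{A7}$$

Take $b$ independent copies of this experiment. Write $y_s$ for all their observations and $X\in\mathbb F_2^b$ for the vector of their labels $\ell(c)$. For a binary $q\times b$ matrix $T$, let $\mathcal C_T\subset\mathcal C^b$ be the code defined by $TX=0$.

Conditioning on $TX$ gives the uniform law on a coset of $\mathcal C_T$. Given $X$, the blocks are independent. Therefore the conditional entropy of a uniform word of $\mathcal C_T$, given its observation, is
$$H(X\mid y_s,TX)+bG(s).\tag{A8}$$

The variable $\xi_s=-\log P(X\mid y_s)$ is a sum of $b$ independent terms. Its mean is $bh(s)$, and by Lemma A2 its variance is at most $2b$. If $T$ is uniformly random, two distinct vectors have the same image with probability $2^{-q}$. Averaging over $T$ alone thus gives
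$$E_T\frac1{P(X\mid y_s,TX)}\le1+2^{-q}e^{\xi_s}.\tag{A9}$$

*(b) Amplification.* Suppose that $u<v$ and $h(u)-h(v)\ge13/\sqrt b$. We claim that, for some $T$ and some row vector $\lambda$, the code $\mathcal C_T$ with label $\lambda X$ has an entropy function $\tilde h$ with $\tilde h(u)-\tilde h(v)\ge1/4$.

The assumed gap allows us to choose an integer $q$ with
$$bh(v)+4\sqrt b+\log8\le q\log2\le bh(u)-4\sqrt b-\log8.$$
Let $T$ and $\lambda$ be independent and uniform, and put $\mu_s=E[(-1)^{\lambda X}\mid y_s,TX]$. Orthogonality of characters gives $E\mu_s^2=E\,P(X\mid y_s,TX)$, where the expectations include $T$ and $\lambda$.

By Chebyshev's inequality, $|\xi_s-bh(s)|\le4\sqrt b$ except with probability $1/8$. Inequality (A9) and Jensen's inequality therefore give $E\mu_v^2\ge3/4$.

At $u$, use $P(X\mid y_u,TX)=e^{-\xi_u}/P(TX\mid y_u)$ and $E[1/P(TX\mid y_u)]\le2^q$. These give
$$E\mu_u^2\le\tfrac18+2^qe^{-bh(u)+4\sqrt b}\le\tfrac14.$$
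Fix $T$ and $\lambda$ for which $E\mu_v^2-E\mu_u^2\ge1/2$.

By coset symmetry and the power series of the binary entropy,
$$\tilde h(s)=H(\lambda X\mid y_s,TX)=\log2-\sum_{j\ge1}\frac{E\mu_s^{2j}}{2j(2j-1)}.$$
We may generate $y_u$ by adding noise to $y_v$, and then $\mu_u$ is a conditional expectation of $\mu_v$. Each even moment is therefore at least as large at $v$ as at $u$. The term $j=1$ proves the claim. The positive gap also shows that the new label is nonzero on $\mathcal C_T$.

*(c) Recursion.* Start with amplitude $1$, the code $\mathbb F_2$ and the identity label. Its entropy $h_0$ decreases from $\log2$ to $0$. Hence there are absolute constants $0<u_0<v_0$ with $h_0(u_0)-h_0(v_0)\ge1/4$.

Put $p=2^d$ and $b=(52p)^2$. If the current entropy falls by $1/4$ on an interval, it falls by at least $1/(4p)=13/\sqrt b$ on one of its $p$ equal subintervals. Apply (b) to that subinterval.

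After $d$ steps we have a code $\mathcal C_1$ of length $N=b^d$. The entropy $h_d$ of its label falls by at least $1/4$ on a subinterval of $[u_0,v_0]$ of length at most $v_0p^{-d}$. Thus $-h_d'(s_*)\ge p^d/(4v_0)$ for some $s_*\in[u_0,v_0]$.

Let $\mathcal C_0$ be the kernel of the label, and change the amplitude to $a=\sqrt{s_*}$. This replaces $h_d(s)$ by $h_d(s_*s)$. By (A7),
$$f_{\mathcal C_1}(1)-f_{\mathcal C_0}(1)\ge\frac{u_0}{2v_0}\,2^{d^2}.$$

*(d) The slope.* Use the amplitude $a$ at every stage, and let $G_i$ be the function $G$ at stage $i$. The chain rule gives $G_0=0$ and $G_i=F_i+bG_{i-1}$. Here $F_i$ is the conditional entropy of the $b$ block labels, given the observation and the label of stage $i$.

Apply Lemma A2 in dimension $b^i$ with $Q=2^b$, conditionally on that label. It gives $F_i''\le2b^{i+1}/s^2$. It also gives $h_d''\le2bN/s^2$. Since $G_d=\sum_{i=1}^db^{d-i}F_i$, equation (A7) yields
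$$-f'_{\mathcal C_j}(s)\le4(d+1)bN/s^2,\qquad j=0,1.$$
Take $S=N\max\{4(d+1)b,v_0\}$. As $N=52^{2d}4^{d^2}$, this has the required size. □

**Lemma A3.** *Let $\mathcal C\subset\mathbb F_2^N$ be a code with amplitude $a$. Let $S\ge\max(1,a^2)N$ and $0<\delta\le S$. There are a number $V$, an integer $m$, a dimension*
$$n\le C_2S\{1+N^2\delta^{-4}\log(eS/\delta)\}$$
*with $C_2$ absolute, and points $\theta_{c,l}\in\mathbb R^n$ for $c\in\mathcal C$ and $1\le l\le m$, with the following properties.*

*(i) The uniform prior on these points has Bayes risk at least $V+f_{\mathcal C}(1)-2$.*

*(ii) Let $\mathcal D\subset\mathcal C$ be a code with $f_{\mathcal D}(s)\le\beta+S(1/s-1)$ for $0<s\le1$. For every coset $\mathcal E$ of $\mathcal D$ in $\mathcal C$, the polytope $K(\mathcal E)=\operatorname{conv}\{\theta_{c,l}:c\in\mathcal E,\ l\le m\}$ satisfies*
$$\rho(K(\mathcal E))\le V+\beta+\delta.$$

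*Proof.* We append coordinates that reveal almost nothing about $c$ and are easier to estimate away from the vertices. Put
$$\epsilon_0=\frac\delta{28S},\qquad Q=\lceil\log_2(1/\epsilon_0)\rceil,\qquad A^2=112S\Big(1+\frac{512N^2Q}{\delta^4}\Big),$$
$$N'=\lceil72A^2\rceil,\qquad m=\lceil e^{3A^2}\rceil,\qquad V=\frac{A^2N'}{A^2+N'}.$$
Draw $\zeta_{c,l}$ independently and uniformly from the sphere of radius $A$ in $\mathbb R^{N'}$. Set $\theta_{c,l}=(x(c),\zeta_{c,l})$ and $n=N+N'$.

*(a) Separation.* For two independent uniform unit vectors in $\mathbb R^{N'}$, the inner product exceeds $1/2$ with probability at most $e^{-N'/8}$ (Ball, 1997, Lemma 2.2). There are at most $e^{8A^2}$ pairs of indices. With probability at least $1-e^{-A^2}$, therefore,
$$\langle\zeta_{c,l},\zeta_{c',l'}\rangle\le A^2/2\qquad\text{whenever }(c,l)\ne(c',l').\tag{A10}$$

*(b) Proof of (i).* For the uniform prior on the sphere, the Bayes rule is a multiple of $y$. Its loss is at least the squared distance from the parameter to the line through $y$. At the parameter $Ae_1$ this is $A^2(1-y_1^2/|y|^2)$.

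Represent $y_1^2$ as $\chi^2_{1+2\nu}$, with $\nu$ Poisson of mean $A^2/2$. The Bayes risk is then at least
$$A^2E\frac{N'-1}{N'+2\nu}\ge\frac{A^2(N'-1)}{N'+A^2}\ge V-1.$$
Let $\bar\pi$ be the product of the uniform priors on $x(\mathcal C)$ and on the sphere. Its Bayes risk is at least $f_{\mathcal C}(1)+V-1$.

We compare $\bar\pi$ with the uniform prior $\pi$ on our points. Both are supported on a sphere of some radius $D$ with $D^2\le2A^2$. Write $E_0$ for expectation under $N(0,I_n)$, and put
$$p(y)=\int e^{\langle\theta,y\rangle-D^2/2}\,d\pi(\theta),\qquad g(y)=\int\theta\,e^{\langle\theta,y\rangle-D^2/2}\,d\pi(\theta).$$
Define $\bar p$ and $\bar g$ in the same way from $\bar\pi$.

A rule $\hat\theta$ has $\pi$-average risk $D^2+E_0[|\hat\theta|^2p-2\langle\hat\theta,g\rangle]$, and both Bayes rules are bounded by $D$. The two Bayes risks therefore differ by at most
$$D^2E_0|p-\bar p|+2DE_0|g-\bar g|.\tag{A11}$$

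Over the random choice of points, $p$ and $g$ are averages of at least $m$ independent terms, with overall means $\bar p$ and $\bar g$. Consequently
$$EE_0|p-\bar p|^2\le e^{D^2}/m,\qquad EE_0|g-\bar g|^2\le D^2e^{D^2}/m.$$
The mean of (A11) is thus at most $6A^2e^{-A^2/2}$. Since $A^2\ge112$, we can fix points for which (A10) holds and (A11) is at most $1$. This proves (i).

*(c) Reduction of (ii) to the code coordinates.* After changing signs we may assume $\mathcal E=\mathcal D$. Fix a finitely supported prior on $K(\mathcal D)$. Represent each support point $(\vartheta,\zeta)$ as a convex combination of the $\theta_{c,l}$. Let $1-\epsilon$ be the largest coefficient, and let $c^*$ be the corresponding word.

The squared coefficients sum to at most $1-\epsilon$. By (A10), $|\zeta|^2\le A^2(1-\epsilon/2)$. The linear rule with multiplier $A^2/(A^2+N')$ therefore estimates $\zeta$ with risk at most
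$$V-A^2\epsilon/4.\tag{A12}$$

The first block has the form $\vartheta_i=\omega_ix_i(c^*)$ with $1-2\epsilon\le\omega_i\le1$. We estimate it from the first $N$ observations only.

Replace $c^*$ by $c=c^*+c'$, where $c'$ is independent and uniform on $\mathcal D$. This cannot lower the Bayes risk, because revealing $c'$ restores the original problem. Now $c$ is uniform on $\mathcal D$ and independent of $(\omega,\epsilon)$. By (A12) and the minimax theorem, it suffices to show that this law of $\vartheta$ satisfies
$$\operatorname{mm}(1)\le\beta+\delta+A^2E\epsilon/4.\tag{A13}$$

*(d) Bounded attenuation.* Suppose that $\epsilon\le t$ almost surely, with $t>0$. We claim that
$$\operatorname{mm}(1)\le\beta+14St.\tag{A14}$$
For $t>1/10$ this follows from $|\vartheta|^2\le S$. For $t\le1/10$, integrate (A6) over $[1-t,1]$ with $U=\omega$. Monotonicity gives
$$\operatorname{mm}(1)\le\operatorname{mm}(1-t\mid\omega)+2I(\omega;y_1)/t.$$
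Since $c$ and $\omega$ are independent,
$$I(\omega;y_1)\le I(\omega;y_1\mid c)\le\tfrac12E|\vartheta-x(c)|^2\le2St^2.$$

If $\omega$ is known, divide the $i$th observation by $\omega_i$. Then add noise until every coordinate has precision $1-5t$, which is possible because $1-5t\le(1-t)(1-2t)^2$. Estimate $x(c)$ by its Bayes rule and multiply back by the $\omega_i\le1$. This shows that
$$\operatorname{mm}(1-t\mid\omega)\le f_{\mathcal D}(1-5t)\le\beta+10St,$$
and (A14) follows.

*(e) General attenuation.* Let $U\in\{0,\dots,Q\}$ be the least nonnegative integer with $\epsilon\le2^U\epsilon_0$. Apply (A14) conditionally on $U$. Since $2^U\epsilon_0\le\epsilon_0+2\epsilon$,
$$\operatorname{mm}(1\mid U)\le\beta+\delta/2+28S\,E\epsilon.$$

Put $p_+=P(U>0)\le E\epsilon/\epsilon_0$. For the posterior probability of $U=0$ use $w\log^2w\le1-w$. For the other $Q$ probabilities use $w\log^2w\le3\sqrt w$. In the notation of Lemma A2, this gives
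$$\|\xi_1\|_2^2\le p_++3\sqrt{Qp_+}\le4\sqrt{Qp_+}.$$
Now use (A6), Lemma A2, and the inequality $u\le\delta/2+8u^4/\delta^3$ for $u\ge0$. They yield
$$\operatorname{mm}(1)-\operatorname{mm}(1\mid U)\le\sqrt{8N}\,(Qp_+)^{1/4}\le\frac\delta2+\frac{512N^2Q}{\delta^3\epsilon_0}\,E\epsilon.$$
Adding the bound for $\operatorname{mm}(1\mid U)$ gives (A13), by the choice of $A$. □

**Proof of Theorem 3.** Appending zero coordinates changes neither minimax risks nor Bayes risks. It is therefore enough to construct the sets in dimension at most $n$.

*(i).* Take the codes of Lemma 1. Write $f_i=f_{\mathcal C_i}$ and $\Delta=f_1(1)-f_0(1)\le S$. Integrating the slope bound gives $f_i(s)\le f_i(1)+S(1/s-1)$ for $s\le1$.

Apply Lemma A3 to $\mathcal C_1$ with $\delta=\Delta/4$. Put $K_1=K(\mathcal C_0)$ and $K_2=K(\mathcal C_1)$, so that $K_1\subset K_2$. Under the uniform prior, let $J=1$ if $c\in\mathcal C_0$, and let $J=2$ otherwise. Each value has probability $1/2$. By (5),
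$$\operatorname{reg}(K_1,K_2)\ge f_1(1)-2-\tfrac12\{f_0(1)+f_1(1)\}-\delta=\Delta/4-2.$$

By Lemmas 1 and A3, the dimension is at most $4^{d^2}e^{Cd}$. Choose the largest $d$ for which this does not exceed $n$. Then $d\le\sqrt{\log n}$ and $2^{d^2}\ge\sqrt n\,e^{-C'd}$ for an absolute constant $C'$. This proves (i).

*(ii).* *(a) Parameters.* Put $\tau=\sqrt{L/n}$ and $\gamma=\min\{1/4,1/(8C_2)\}$. We take the constant $C$ of the theorem large in terms of $C_1$ and $\gamma$. In particular, $\tau\le1/4$.

Choose the largest $d\ge1$ with $100C_12^{d^2}e^{C_1d}\le1/\tau$. Let $N_1,S_1,\Delta_1,f_0,f_1$ be the quantities supplied by Lemma 1, and let $h,G$ be the corresponding functions in (A7). Then, for an absolute constant $C_3\ge1$,
$$S_1\tau\le\Delta_1/100,\qquad e^{-C_3\sqrt{\log n}}\le\Delta_1\tau\le1.$$
The lower bound uses the maximality of $d$. The last inequality follows from the first, because Lemma A2 gives $\Delta_1^2\le4N_1\le4S_1$. The slope bound also gives
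$$|f_i(s)-f_i(1)|\le\Delta_1/25\qquad\text{for }|s-1|\le2\tau.\tag{A15}$$

Put $b=\lceil\gamma L/(\Delta_1\tau)\rceil$ and $\Delta=b\Delta_1$. The assumption $L\ge e^{C\sqrt{\log n}}$ ensures that
$$\gamma L\le\Delta\tau\le2\gamma L,\qquad\Delta\tau\ge10^6e^{C_3\sqrt{\log n}},\qquad\sqrt b\le\Delta\tau/1000.\tag{A16}$$

*(b) Two nested codes.* Concatenate $b$ copies as in part (a) of the proof of Lemma 1. Put
$$q_0=\Big\lceil\frac{bh(1-2\tau)}{\log2}\Big\rceil,\qquad q_1=\Big\lceil\frac{bh(1+\tau)}{\log2}\Big\rceil.$$
Let $T_0$ be a uniform random $q_0\times b$ matrix, and let $T_1$ consist of its first $q_1$ rows.

Whenever $q\log2\ge bh(s)$, inequality (A9) gives
$$E_TH(X\mid y_s,TX)\le E\log(1+2^{-q}e^{\xi_s})\le\log2+\sqrt{2b}\le3\sqrt b.$$
We may therefore fix $T_0$ so that both $H(X\mid y_{1-2\tau},T_0X)$ and $H(X\mid y_{1+\tau},T_1X)$ are at most $6\sqrt b$.

Let $\mathcal D_0\subset\mathcal D_1$ be the codes defined by $T_0X=0$ and $T_1X=0$. By (A7), (A15) and (A16), the logarithm of their index is at most
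$$b\{h(1-2\tau)-h(1+\tau)\}+\log2\le2\Delta\tau\le L.$$
Thus $\mathcal D_0$ has at most $M$ cosets in $\mathcal D_1$.

*(c) Their Bayes risks.* Put $g_i=f_{\mathcal D_i}$. This function is nonincreasing, and it equals $-2$ times the derivative of (A8) with $T=T_i$. Integration over $[1-2\tau,1-\tau]$ gives
$$g_0(1-\tau)\le bf_0(1-2\tau)+12\sqrt b/\tau\le bf_0(1)+\Delta/10=:\beta.$$
Next use $H(X\mid y_1,T_1X)\ge bh(1)-q_1\log2$. Integration over $[1,1+\tau]$ gives
$$g_1(1)\ge bf_1(1+\tau)-14\sqrt b/\tau\ge bf_0(1)+9\Delta/10.$$

Revealing $T_0X$ cannot increase the Bayes risk. Hence, for $s\le1$,
$$g_0(s)\le bf_1(s)\le bf_0(1)+\Delta+bS_1(1/s-1).$$
Put $S=2\Delta/\tau\ge2bS_1$. Use the last bound for $s\le1-\tau$, and use $g_0(s)\le\beta$ for $s\ge1-\tau$. This shows that $g_0(s)\le\beta+S(1/s-1)$ on $(0,1]$.

*(d) The polytopes.* Apply Lemma A3 to $\mathcal D_1$ with this $S$ and with $\delta=\Delta/10$. The length is $N=bN_1\le S$. By (A16),
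$$N^2\delta^{-4}\log(eS/\delta)\le4\cdot10^4(\Delta\tau)^{-2}\log(20e/\tau)\le1.$$
The dimension is therefore at most $2C_2S\le8C_2\gamma n\le n$.

Take the polytopes belonging to the cosets of $\mathcal D_0$, repeating one if necessary. By (5), their regret is at least
$$g_1(1)-2-\beta-\delta\ge0.7\Delta-2\ge\gamma\sqrt{nL}/2.\qquad\square$$

**Proof of Corollary 1.** Put $n=\lfloor r\rfloor$, and let $C$ be the constant of Theorem 3. If $L>n/C$, use (A3). If $e^{C\sqrt{\log n}}\le L\le n/C$, use Theorem 3(ii). In both cases (4) shows that $P_c(r,M)/\psi$ is bounded below by an absolute constant. For smaller $L$, use $P_c(r,M)\ge P_c(r,2)$, Theorem 3(i) and (4). Enlarging $C$ gives the statement. □

**Proof of Corollary 2.** Let $\sigma=1$. Round $\log c$ up to a multiple of $1/n$, and round $\alpha$ down to a multiple of $1/n^2$. The rounded class $K'$ satisfies $K\subset K'\subset e^{2/n}K$, where $K=\mathcal F(c,\alpha)$.

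Rescaling and adding noise shows that $\rho(\lambda K)\le\lambda^2\rho(K)$ for $\lambda\ge1$. As $\rho(K)\le n$, it follows that $\rho(K')\le\rho(K)+13$. There are $M\le C_\kappa n^4$ rounded classes. Apply Theorem 1(ii) with $L_j=\log M$, and divide by $n$. □
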